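# Bootstrapping LLMs via League Play: Learning from Preferences Costs the Square of Verifying

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for preference-based policy optimization typically scale with a saturation constant $\kappa$ that is exponential in the reward range. With a stochastic environment or a restricted policy class, some instances do need exponentially many labels, while others need few. We show that one exploration rule is near-optimal on every instance. The rule compares new exploration policies with each other and with their predecessors. For any reward class of bounded eluder dimension, any policy class and any known dynamics, it learns a reward model that predicts the annotator on every pair of policies at rate $1/\sqrt K$, with no dependence on $\kappa$. Consequently, whatever a party who already knows the reward can verify with $T$ labels is learned with $T^2$ labels, up to factors polynomial in the dimension and the reward range. We prove that the exponent 2 is optimal. We also prove that monotone algorithms that always compare against the deployed model can need exponentially many labels when $T$ is constant.

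## 1 Introduction

Iterative reinforcement learning from human feedback (RLHF) alternates between collecting comparisons, fitting a reward model (RM) and improving a policy. Preference-based policy optimization (PbPO; Jia 2025) formalizes this loop. An enhancer policy is compared with the deployed policy, which is then improved against the worst RM in a confidence set. The regret is $\widetilde O(\kappa d\sqrt K)$ for sequence-level RMs and $\widetilde O(\kappa dH^{3/2}\sqrt K)$ for token-level RMs. In the second case $\kappa$ can be exponential in the response length $H$.

This factor can be avoided when the optimal policy produces the best response to every prompt (Chen et al. 2025). In general it cannot. Suppose one policy earns $0$, and another earns $b+G$ or $b-G$ with equal probability, where $b=\pm1$. Which policy is better depends on $b$, but a label depends on $b$ only with probability about $e^{-G}$. Such trade-offs arise when tools or users respond randomly, and when a model must give up quality on one prompt to gain it on another.

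Other policies may nevertheless reveal $b$ cheaply. Which policies do so depends on the unknown reward. Hence there are two possible costs of saturation: informative comparisons may not exist, or they may exist and be hard to find. Bounds in terms of $\kappa$ do not separate these costs.

We show that the second cost is always polynomial. Our benchmark is a *verifier*, which is designed with knowledge of the true reward and only has to collect enough labels to confirm a claim about it. Our algorithm, **League PbPO**, matches all verifiers at once, up to a square (Table 1).

The reason is that rewards occupy few unit-length levels. A new pair of trajectories therefore tends to lie on the same two levels as an old pair. The four trajectories form a cycle in which two edges are near-ties, and the errors of an RM sum to zero around any cycle. An RM that is right on the old pair and wrong on the new one must thus be wrong on a near-tie, where labels are informative. Comparing new enhancers with old ones samples these near-ties without knowing where they are.

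| | Sequence-level RM | Token-level RM | General RM |
|---|---|---|---|
| League PbPO | $\widetilde O(B^2d^2T^2)$ | $\widetilde O(B^2d^2H^4T^2)$ | $\widetilde O(R^2D\log\mathcal N\cdot T^2)$ |
| Any algorithm | $\Omega(T^2)$ | $\Omega(T^2)$ | $\Omega(T^2)$ |
| Anchored and monotone, $T=O(1)$ | $e^{\Omega(B)}$ | $e^{\Omega(B)}$ | $e^{\Omega(R)}$ |

*Table 1: Labels needed to match a verifier that uses $T$ labels. Here $B$ is the parameter norm, $R$ the reward range, $D$ the eluder dimension and $\mathcal N$ a covering number. Anchored algorithms, such as PbPO, put the deployed policy in every comparison. The lower bounds already hold for $H=1$.*

We make three contributions.

1. We give an exploration rule whose RM predicts preferences uniformly over all pairs of policies, with no $\kappa$ in any term (Theorem 1).
2. We deduce instance optimality up to a square, and regret bounds that adapt to the instance (Theorems 2 and 3).
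3. We show that the square, comparisons between undeployed policies, and a polynomial factor in the reward range are each necessary (Theorem 4).

## 2 Problem Formulation

Prompts and trajectories range over finite sets, whose sizes play no role. A prompt is drawn as $x\sim\mu$. We identify a policy $\pi$ with the law $\pi(\cdot\mid x)$ of its trajectory $\tau$, which includes any randomness of the environment. Its value under a reward $r$ is $J(\pi,r)=\mathbb E_{\tau\sim\pi}[r(\tau)]$.

Comparisons are sampled from an arbitrary class $\Pi$. Deployed policies come from a subclass $\Pi_0\subseteq\Pi$ that contains the initial policy $\pi^0$. As in Jia (2025), $\mu$ and the dynamics are known. That paper treats deterministic dynamics with $\Pi_0=\Pi$.

**Preference feedback.** In each episode the learner names two policies $\pi,\pi'\in\Pi$. A prompt is drawn, and the policies generate $z=(\tau^0,\tau^1)$ independently given the prompt. We write $\pi\otimes\pi'$ for the law of $z$. The learner sees $z$ and one label $o\in\{0,1\}$ drawn from $\mathbb P_{r^\star}$, where
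$$\mathbb P_{r}(o=1\mid z)=\sigma(\Delta_{r}(z)),\qquad \Delta_r(z)=r(\tau^0)-r(\tau^1),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$

**Optimization objective.** After episode $k$ the learner deploys $\pi^k\in\Pi_0$. With $\pi^\star\in\arg\max_{\pi\in\Pi_0}J(\pi,r^\star)$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(J(\pi^\star,r^\star)-J(\pi^k,r^\star)\big).$$

**Assumption 1 (Realizability and boundedness).** The true reward $r^\star$ lies in a known class $\mathcal G$ of functions with values in $[-R/2,R/2]$, where $R\ge1$. The sets $\mathcal G$, $\Pi$ and $\Pi_0$ are closed, so the extrema below are attained.

**Complexity of the RM class.** Fix $K\ge3$. Let $\mathcal N$ be the size of a smallest $1/K$-net of $\mathcal G$ in the supremum norm. Let $D\ge1$ bound the eluder dimension of $\{\Delta_r:r\in\mathcal G\}$ at scale $1/K$ (Russo and Van Roy 2013). This means that $n\le D$ whenever there are $a\ge1/K$, pairs $z_1,\dots,z_n$ and rewards $r_i,r_i'\in\mathcal G$ with
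$$|\Delta_{r_i}(z_i)-\Delta_{r_i'}(z_i)|>a,\qquad \sum_{l<i}\big(\Delta_{r_i}(z_l)-\Delta_{r_i'}(z_l)\big)^2\le a^2\qquad(i\le n).$$

**Verification.** A *procedure with budget $T$* runs at most $T$ adaptively chosen episodes and produces an output. A *claim* is a set $A\subseteq\mathcal G$, such as the set of rewards under which one given policy beats another.

**Definition 1.** A claim $A$ is *$T$-verifiable* if some procedure with budget $T$ accepts with probability at least $2/3$ under $r^\star$, and with probability at most $1/3$ under every $r\in\mathcal G\setminus A$. The procedure may be tailored to $r^\star$ and $A$.

**Notations.** Let $\kappa=\max_{|u|\le R}1/\sigma'(u)$. Let $\psi(u)=\arcsin(2\sigma(u)-1)$ be the variance-stabilizing transform of the label probability, and define
$$\mathrm{dist}(r,r')=\max_{\pi,\pi'\in\Pi}\ \mathbb E_{z\sim\pi\otimes\pi'}\big|\psi(\Delta_r(z))-\psi(\Delta_{r'}(z))\big|.$$
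On any pair of policies, the label probabilities under $r$ and $r'$ differ on average by at most $\mathrm{dist}(r,r')/2$. The symbol $\widetilde O$ hides logarithmic factors.

## 3 Policy Optimization with a League

### 3.1 Algorithm

> **Algorithm 1: League PbPO**
>
> **Input:** $\mathcal G,\Pi,\Pi_0,\pi^0,K,\delta$. Set $\mathcal R_0=\mathcal G$ and $\zeta=2\log(2\mathcal N/\delta)+4$.
>
> **For** $k=1,\dots,K$:
>
> **Step 1: Exploration.**
>
> 1. Choose two enhancers on which the plausible RMs disagree most:
> $$(\hat\pi_k^0,\hat\pi_k^1)\in\arg\max_{\pi,\pi'\in\Pi}\ \max_{r,r'\in\mathcal R_{k-1}}\mathbb E_{\pi\otimes\pi'}|\psi(\Delta_r)-\psi(\Delta_{r'})|.$$
> 2. Draw $s$ uniformly from $\{1,\dots,k\}$. Pick uniformly one of the three matches
> $$(\hat\pi_k^0,\hat\pi_k^1),\qquad(\hat\pi_k^0,\hat\pi_s^0),\qquad(\hat\pi_k^1,\hat\pi_s^1).$$
> Play it and observe $(z_k,o_k)$.
>
> **Step 2: Exploitation.**
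>
> 3. With $L_k(r)=\sum_{t\le k}\log\mathbb P_r(o_t\mid z_t)$, set
> $$\mathcal R_k=\Big\{r\in\mathcal R_{k-1}:L_k(r)\ge\max_{r'\in\mathcal R_{k-1}}L_k(r')-\zeta\Big\}.$$
> 4. Deploy $\pi^k\in\arg\max_{\pi\in\Pi_0}\min_{r\in\mathcal R_k}\big(J(\pi,r)-J(\pi^{k-1},r)\big)$.

**Step 1** measures uncertainty on the scale of the labels, so it ignores reward disagreements that labels cannot reveal. The first match tests the current disagreement. The other two are *league matches*, which supply the near-ties.

**Step 2** is the min-max update of PbPO, applied to nested confidence sets. The algorithm uses one label per episode.

### 3.2 Learning Guarantee

**Theorem 1 (Uniform prediction of preferences).** Under Assumption 1, with probability at least $1-\delta$, the following holds for all $k\le K$. We have $r^\star\in\mathcal R_k$, and
$$\max_{r,r'\in\mathcal R_k}\mathrm{dist}(r,r')\le w_k:=c\,R\log K\sqrt{\frac{D\zeta}{k}},$$
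where $c$ is a universal constant.

**Remark 1.** The bound covers every policy in $\Pi$, including policies optimized against the learned RM. All win rates are predicted within $w_k/2$. Maximizing the predicted win rate against any fixed opponent is therefore $w_k$-optimal, even in a stochastic environment.

A linear class in $\mathbb R^n$ with parameter norm times feature norm at most $S$ has $D,\log\mathcal N=O(n\log(2+SK))$ (Russo and Van Roy 2013). This gives the two settings of Jia (2025).

**Corollary 1 (Linear RMs).** Let features have norm at most $1$, and let $B\ge1$.

- For sequence-level RMs $r=\langle\theta,\phi(x,y)\rangle$ with $\theta\in\mathbb R^d$ and $\|\theta\|\le B$, we have $w_k=\widetilde O(Bd/\sqrt k)$.
- For token-level RMs $r=\sum_{h\le H}\langle\theta_h,\phi(s_h,a_h)\rangle$ with $\|\theta_h\|\le B$, we have $w_k=\widetilde O(BdH^2/\sqrt k)$.

**Corollary 2 (Misspecification).** Suppose labels have probability $\sigma(u(z))$ for an arbitrary function $u$ with $|u-\Delta_{r^\star}|\le\eta\le1$. Then Theorem 1 holds with $\zeta=4\log(2\mathcal N/\delta)+6K\eta^2+4$. This adds a term $\widetilde O(R\sqrt D\,\eta)$ to the order of $w_K$.

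Our main result compares the algorithm with every procedure, including those tailored to the instance. The condition $Tw_k\le1/2$ in it reads
$$k\ge4c^2R^2D\zeta\log^2K\cdot T^2.$$

**Theorem 2 (Instance optimality up to a square).** On the event of Theorem 1, $J(\pi^k,r^\star)$ is nondecreasing in $k$, and the following hold for all $k\le K$ and all $T$.

**(a)** If $Tw_k\le1/2$, then every $T$-verifiable claim holds for every RM in $\mathcal R_k$.

**(b)** If $Tw_k\le1/2$, then there is no $\pi\in\Pi_0$ for which the claim "$\pi$ is strictly better than $\pi^k$" is $T$-verifiable.

**(c)** Fix $\epsilon\ge0$. Let $\lambda_k$ be a distribution on $\Pi_0$ that maximizes
$$\inf_{r\in\mathcal R_k}\lambda\{\pi:\pi\text{ is }\epsilon\text{-optimal in }\Pi_0\text{ for }r\}.$$
Suppose some procedure with budget $T$ outputs a policy in $\Pi_0$ or abstains, and satisfies two conditions:

- under each $r\in\mathcal G$, it outputs a policy that is not $\epsilon$-optimal for $r$ with probability at most $\alpha$;
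- under $r^\star$, it abstains with probability at most $\alpha$.

Then a draw from $\lambda_k$ is $\epsilon$-optimal for $r^\star$ with probability at least $1-2\alpha-Tw_k/2$.

**Remark 2.** Part (c) applies to any PAC learner that happens to stop early on the given instance. Algorithm 1 does not know that learner or its budget. Hence, when $R$, $D$ and $\log\mathcal N$ are polynomial, $\lambda_k$ needs exponentially many labels only on instances where every PAC learner does.

The same run also has a regret bound that adapts to the instance. Define the *level* of a trajectory as $j(\tau)=\lfloor r^\star(\tau)\rfloor$.

**Theorem 3 (Regret bound).** On the event of Theorem 1,
$$\mathrm{Regret}(K)\le2c\,\Lambda R\log K\sqrt{D\zeta K}$$
for each of the following choices of $\Lambda$ that applies.

**(a)** $\Lambda=\sqrt\kappa$, always.

**(b)** $\Lambda=32R^2$, if $\Delta_{r^\star}\ge0$ almost surely under $\pi^\star\otimes\pi$ for every $\pi\in\Pi_0$.

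**(c)** $\Lambda=60R^2/m^2$, if some finite mixture $\rho$ of policies in $\Pi$ satisfies
$$\mathbb E_{\tau\sim\rho(\cdot\mid x)}\,e^{-|r^\star(\tau)-j|/2}\ge m$$
for every prompt $x$ and every integer $j$ from the lowest to the highest level that $\Pi_0$ can produce on $x$. The learner need not know $\rho$.

**Remark 3.** Case (b) covers deterministic generation when the best responses are deployable. Case (c) allows any deployable class. For example, suppose the enhancers can produce any response, and consecutive attainable rewards on each prompt differ by at most $\gamma$. Mixing the policies that play the response nearest to each level gives $m\ge e^{-(\gamma+2)/4}/(3R)$. Then $\Lambda=O(R^4e^{\gamma/2})$, so the exponential depends only on the largest gap between rewards.

### 3.3 Lower Bounds

Call an algorithm *anchored* if one of the two policies compared in episode $k$ is always the deployed policy $\pi^{k-1}$.

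**Theorem 4 (Lower bounds).** There is a universal constant $C$ such that, for every integer $G\ge3$, the families below exist. Each uses one prompt, $\Pi_0=\Pi$, and the full sequence-level linear class with $d=17G+2$. In every instance, for some policy $\pi$, the claim $J(\pi,r)\ge J(\pi^0,r)+1/2$ is $T$-verifiable.

**(a)** For each $p\in(0,1]$ there is a family with $B=9G$ and $T\le C/p$. On some instance, any given learner with $K$ labels outputs a policy better than $\pi^0$ with probability at most
$$\tfrac12+K(p^2+10e^{-G}).$$

**(b)** Take $p=1$ in (a), so that $T\le C$. On some instance, any given anchored algorithm satisfies
$$\mathbb P\Big(\min_{k\le K}J(\pi^k,r^\star)\ge J(\pi^0,r^\star)\ \text{ and }\ J(\pi^K,r^\star)>J(\pi^0,r^\star)\Big)\le\tfrac12+10Ke^{-G}.$$

**(c)** There is a family with $B\le90Ge^G$ and $T\le C$ on which the bound in (a) holds without the term $p^2$.

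**Remark 4.** With $p=e^{-G/2}$, part (a) shows that success probability $2/3$ needs $\Omega(T^2)$ labels, although $d,B=O(\log T)$. For large $G$ the verified claim also implies that $\pi$ is optimal. So the exponent in Theorem 2 cannot be lowered. Part (c) shows that a factor $\Omega(R/\log R)$ is needed even when $d=O(\log R)$.

**Remark 5.** PbPO is anchored, and it is monotone whenever its confidence sets contain $r^\star$. Run it with failure probability $0.1$ for $K\le e^G/100$ episodes. By (b), on some instance its regret equals $K$ with probability at least $0.3$. On the same family, Algorithm 1 deploys an optimal policy after $\widetilde O(G^4)$ episodes.

## 4 Related Work

**Saturation in preference learning.** Guarantees for trajectory preferences usually depend on $\kappa$ (Saha, Pacchiano, and Lee 2023; Wang, Liu, and Jin 2023; Zhan et al. 2024b; Jia 2025), or on the eluder dimension of the preference probabilities (Chen et al. 2022). Composing a class with the sigmoid can itself make that dimension grow with $\kappa$ (Bakhtiari et al. 2025). Our bounds use only the dimension of the reward differences.

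The closest result is that of Chen et al. (2025), who obtain polynomial dependence on the reward range by updating the comparison policy. Their reduction uses the best response to each prompt, which is case (b) of Theorem 3. For dueling bandits with general reward classes, Zhang et al. (2026) and Ben Yahmed, Abeille, and Calauzènes (2026) confine $\kappa$ to lower-order terms. Their regret charges both compared responses, whereas ours charges only the deployed policy. These three works do not cover the trade-offs described in Section 1.

**Instance optimality.** Benchmarking against a design that knows the truth goes back to Chernoff (1959). Garivier and Kaufmann (2016) attain this benchmark asymptotically in bandits, and Wagenmaker and Foster (2023) study the finite-sample cost of learning an optimal design. For logistic bandits, Jun et al. (2021) show that pure exploration can require a dependence on saturation. Goldwasser et al. (2021) compare learning with verification in a different, supervised model.

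**Techniques.** Kane et al. (2017) showed that comparisons remove barriers to active learning. Cohen-Addad et al. (2025) use exact ties among few reward values to sort sets under a linear objective with noiseless queries. Our use of levels is a relative of that idea, for trajectories that are random and cannot be selected.

The likelihood argument follows Zhang (2006). The bucket argument in Lemma 3 is that of Russo and Van Roy (2013). Lemma 6 is the potential argument used for coverability by Xie et al. (2023). Pessimism relative to a reference policy appears in Cheng et al. (2022) and Zhan et al. (2024a). The word "league" comes from Vinyals et al. (2019).

## 5 Conclusion

Comparing new exploration policies with old ones makes the cost of finding informative comparisons polynomial. Learning from preferences then costs at most the square of verifying, and the square is sometimes necessary. The results are information-theoretic: we do not claim that Algorithm 1 runs in polynomial time, and we report no experiments. The optimal power of $R$, which lies between 1 and 2, remains open.

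## Appendix A: Proofs for League PbPO

For $r\in\mathcal G$ and $z=(\tau^0,\tau^1)$, define the reward error, the prediction error and the tie error:
$$g_r=\Delta_r-\Delta_{r^\star},\qquad F_r=|\psi(\Delta_r)-\psi(\Delta_{r^\star})|,\qquad \ell_r(z)=\mathbf 1\{j(\tau^0)=j(\tau^1)\}\min\{1,|g_r(z)|\}.$$
Lemma 5(i) gives $F_r<4$. It also gives $\ell_r\le4F_r$, because equal levels imply $|\Delta_{r^\star}|<1$ and $\psi'>1/4$ on $[-2,2]$. The levels lie in a set of $N\le R+2\le3R$ consecutive integers.

Define the laws
$$P_k=\hat\pi_k^0\otimes\hat\pi_k^1,\qquad Q_k=\frac1k\sum_{s\le k}P_s,\qquad X_k^i=\frac1k\sum_{s\le k}\hat\pi_k^i\otimes\hat\pi_s^i\quad(i=0,1).$$
Given the past, $z_k$ has law $\nu_k=(P_k+X_k^0+X_k^1)/3$.

**Proposition 1 (Confidence).** With probability at least $1-\delta/2$, for all $k\le K$ we have $r^\star\in\mathcal R_k$, and every $r\in\mathcal R_k$ satisfies
$$\sum_{t\le k}\ell_r(z_t)^2\le256\zeta,\qquad\sum_{t\le k}\mathbb E_{P_t}F_r^2\le96\zeta.$$

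*Proof.* For fixed $r$, put
$$Z_k(r)=\tfrac12\big(L_k(r)-L_k(r^\star)\big)+\tfrac1{16}\sum_{t\le k}F_r(z_t)^2+\tfrac1{32}\sum_{t\le k}\mathbb E_{\nu_t}F_r^2.$$
Average first over the label, using Lemma 5(iii). The conditional mean of $e^{Z_k-Z_{k-1}}$ is then at most
$$\mathbb E_{\nu_k}\big[e^{-F_r^2/16}\big]\exp\big(\mathbb E_{\nu_k}F_r^2/32\big)\le1,$$
since $e^{-y}\le1-y/2$ on $[0,1]$. So $e^{Z_k(r)}$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ we have $Z_k\le\log(2\mathcal N/\delta)$ for all $k$ and all points of the net.

Moving $r$ by $1/K$ changes each log-likelihood term by at most $2/K$ and each $F_r^2$ by at most $8/K$. It therefore changes $Z_k$ by less than $2$. Hence $Z_k(r)\le\zeta/2$ for all $r\in\mathcal G$ and $k\le K$.

In particular $L_k(r)\le L_k(r^\star)+\zeta$, so $r^\star\in\mathcal R_k$ by induction. Every $r\in\mathcal R_k$ then has $L_k(r)\ge L_k(r^\star)-\zeta$. Thus $\sum_tF_r(z_t)^2\le16\zeta$ and $\sum_t\mathbb E_{\nu_t}F_r^2\le32\zeta$. The claim follows from $\ell_r\le4F_r$ and $P_t\le3\nu_t$. ∎

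**Proof of Theorem 1.** Let $W_k=\max_{r,r'\in\mathcal R_k}\mathrm{dist}(r,r')$, which is nonincreasing in $k$. By Line 1 and the triangle inequality, one of the two maximizing RMs in episode $t$, called $r_t$, satisfies
$$W_{t-1}\le2\,\mathbb E_{P_t}F_{r_t}.$$
The RM $r_t\in\mathcal R_{t-1}$ is determined before episode $t$. We work on the events of Proposition 1 and of Lemma 3 for this sequence. Together they have probability at least $1-\delta$.

Lemma 2 gives
$$\mathbb E_{P_t}F_{r_t}\le\frac{4N^2}K+\sqrt{\chi_t}\Big(3\sqrt{\mathbb E_{Q_t}F_{r_t}^2}+10\sqrt{\mathbb E_{\nu_t}\ell_{r_t}^2}\Big),\qquad\sum_{t\le k}\chi_t\le3kN^2\log K.$$
By Proposition 1, $F_{r_t}<4$ and $\zeta\ge4$, we have $\mathbb E_{Q_t}F_{r_t}^2\le(96\zeta+16)/t\le100\zeta/t$. These terms sum to at most $200\zeta\log K$. By Lemma 3, the terms $\mathbb E_{\nu_t}\ell_{r_t}^2$ sum to at most $1031D\zeta\log K$. The Cauchy–Schwarz inequality now gives
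$$kW_k\le\sum_{t\le k}W_{t-1}\le\frac{8kN^2}K+c'N\log K\sqrt{kD\zeta}$$
for a universal constant $c'$.

If $N^2\le K$, then $N^2/K\le N/\sqrt k$, and the theorem follows from $N\le3R$. If $N^2>K$, then $w_k\ge4>W_k$ as soon as $c\ge6$. ∎

**Proof of Corollary 2.** The law of the labels is used only in Proposition 1. Since $\log\sigma$ is 1-Lipschitz, the ratio of the actual label probability to $\mathbb P_{r^\star}$ lies in $[e^{-\eta},e^\eta]$. Its second moment under $\mathbb P_{r^\star}$ is at most $1+(e^\eta-1)^2\le e^{3\eta^2}$.

By Cauchy–Schwarz, $\exp\big((Z_k-3k\eta^2)/2\big)$ is therefore a supermartingale under the actual labels. The same union bound and net argument give
$$Z_k\le2\log(2\mathcal N/\delta)+3K\eta^2+2=\zeta/2.$$
The rest of the proof is unchanged. ∎

**Proof of Theorem 2.** Monotonicity is part of Lemma 4.

Fix $r\in\mathcal R_k$ and a procedure with budget $T$. Run it under $r$ and under $r^\star$ with shared randomness until two labels differ. By Lemma 5(ii), labels can be coupled so that this happens in each episode with conditional probability at most $w_k/2$. Hence, for every event $E$ concerning the output,
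$$|\mathbb P_r(E)-\mathbb P_{r^\star}(E)|\le Tw_k/2.\tag{1}$$

(a) If $r\in\mathcal R_k\setminus A$, a verifier for $A$ makes the left side of (1) at least $1/3$. The right side is at most $1/4$, a contradiction.

(b) By Lemma 4, the claim $\{r:J(\pi,r)>J(\pi^k,r)\}$ fails for some member of $\mathcal R_k$. By (a), it is not $T$-verifiable.

(c) Let $\lambda$ be the output law of the procedure under $r^\star$, with abstention replaced by $\pi^0$. By (1), for each $r\in\mathcal R_k$, it gives mass at least $1-2\alpha-Tw_k/2$ to the policies that are $\epsilon$-optimal for $r$. The maximizer $\lambda_k$ has the same property, and $r^\star\in\mathcal R_k$. ∎

**Proof of Theorem 3.** Fix $k$. By Lemma 4, some $r\in\mathcal R_k$ has $J(\pi^k,r)\ge J(\pi^\star,r)$. Draw $z\sim\pi^\star\otimes\pi^k$, and put $u=\Delta_{r^\star}(z)$ and $v=\Delta_r(z)$. The regret of episode $k$ is $\mathbb Eu$. We know that $\mathbb Ev\le0$ and $\mathbb EF_r\le w_k$. Since $\sum_{k\le K}w_k\le2Kw_K$, it suffices to prove $\mathbb Eu\le\Lambda w_k$.

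(a) On $[-R,R]$ we have $\psi'\ge\kappa^{-1/2}$. Hence $\mathbb Eu\le\mathbb E|u-v|\le\sqrt\kappa\,w_k$.

(b) Lemma 5(iv) gives $|y|\le7R|\psi(y)|$ for $|y|\le R$. Since $u\ge0$, the negative part of $v$ satisfies $v_-\le7RF_r$. Thus $\mathbb Ev_+\le\mathbb Ev_-\le7Rw_k$. It follows that
$$\mathbb Eu\le7R\,\mathbb E\psi(u)\le7R\big(w_k+\tfrac12\mathbb Ev_+\big)\le32R^2w_k.$$

(c) Fix a prompt $x$. Put $f=r-r^\star$ and $h_j(\tau)=e^{-|r^\star(\tau)-j|/2}$. Define the local average
$$\bar f_j=\frac{\mathbb E_\rho[h_jf\mid x]}{\mathbb E_\rho[h_j\mid x]}.$$
Both $h_j(\tau)h_{j+1}(\tau')$ and $h_{j(\tau)}(\tau')$ are at most $e^{1/2}e^{-|\Delta_{r^\star}(\tau,\tau')|/2}$. For levels in the stated range, Lemma 5(iv) therefore gives
$$m^2|\bar f_j-\bar f_{j+1}|\le12R\,\mathbb E_{\rho\otimes\rho}[F_r\mid x],\qquad m|f(\tau)-\bar f_{j(\tau)}|\le12R\,\mathbb E_{\tau'\sim\rho(\cdot\mid x)}F_r(\tau,\tau').$$
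Pass from $f(\tau^0)$ to $\bar f_{j(\tau^0)}$, then through at most $3R$ consecutive levels to $\bar f_{j(\tau^1)}$, and then to $f(\tau^1)$. The bound $\mathbb EF_r\le w_k$ extends to mixtures by linearity. As $m\le1$,
$$\mathbb Eu\le\mathbb E|f(\tau^0)-f(\tau^1)|\le\Big(\frac{24R}m+\frac{36R^2}{m^2}\Big)w_k\le\frac{60R^2}{m^2}w_k.\qquad∎$$

## Appendix B: Proof of the Lower Bounds

**Construction.** Let $M=\lceil e^G\rceil$ and $n=17G$. There is a set $\mathcal U$ of $M$ unit vectors in $\mathbb R^n$ whose pairwise inner products have absolute value at most $1/2$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability less than $M^2e^{-n/8}\le1$.

Instances are indexed by $u\in\mathcal U$ and $b\in\{\pm1\}$. The parameter is $\theta=6(Gu,G,b)$, whose norm is at most $9G$. For $\omega\in\{\pm1\}$ and $a\in\mathcal U$, the responses are as follows. All features have norm at most $1$.

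| Response | $6\phi$ | Reward |
|---|---|---|
| base $y_0$ | $(0,0,0)$ | $0$ |
| lottery outcome $y_+^\omega$ | $(0,4\omega,1)$ | $4G\omega+b$ |
| lottery outcome $y_-^\omega$ | $(0,5\omega,-1)$ | $5G\omega-b$ |
| probe $y_{a,\pm}$ | $(2a,-2,\pm1)$ | $2G(\langle a,u\rangle-1)\pm b$ |

The class $\Pi$ has three kinds of policies:

- $\pi^0$ outputs $y_0$.
- $\pi_\pm$ outputs $y_\pm^\omega$ for a uniform $\omega$.
- The probe policy $\rho_{a,\pm}$ outputs $y_{a,\pm}$ with probability $p$, and $y_0$ otherwise.

For $a\ne u$, probe rewards lie in $[-3G-1,-G+1]$. Thus $\pi_b$ has value $1$, $\rho_{u,b}$ has value $p$, $\pi^0$ has value $0$, and every other policy has negative value.

**The verifier.** For every linear reward $r$,
$$J(\pi_b,r)-J(\pi^0,r)=\tfrac12\big(r(y_{u,b})-r(y_{u,-b})\big).$$
If this is less than $1/2$, then $r(y_{u,b})<1/2$ or $r(y_{u,-b})>-1/2$. Under $r^\star$, these two rewards are $1$ and $-1$.

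The verifier plays each of $\rho_{u,\pm}$ against $\pi^0$ for $\lceil C'/p\rceil$ episodes. It rejects unless each probe appears at least $n_0$ times. Let $q=(\sigma(1)+\sigma(1/2))/2$. It accepts if, in their first $n_0$ appearances, $y_{u,b}$ wins and $y_{u,-b}$ loses with frequency above $q$. For large universal constants $n_0$ and $C'$, Hoeffding's and Markov's inequalities give the requirements of Definition 1.

If $pB\le1/2$, every probe policy has value at most $1/2$ under every reward in the class. The claim then implies that $\pi_b$ is optimal, as used in Remark 4.

**Proof of Theorem 4(a).** Draw $(u,b)$ uniformly. Order the responses in six groups:
$$y_-^{-1}\ \prec\ y_+^{-1}\ \prec\ \{\text{all probes}\}\ \prec\ y_0\ \prec\ y_+^{+1}\ \prec\ y_-^{+1}.$$
A *blind* annotator prefers the higher group and flips a fair coin within a group. A run against this annotator is independent of $(u,b)$. For each $u$, each policy has positive value for at most one $b$. So the output of the blind run has positive value with probability at most $1/2$.

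Call an episode *exposed* if both responses are probes, or if one of the two policies is $\rho_{u,\pm}$. In the blind run, each episode is exposed with probability at most $p^2+2/M$. In an unexposed episode, the responses are identical or their rewards differ by at least $G-2$, in the order displayed. The true and blind labels can then be coupled to differ with probability at most $e^{2-G}$.

The true and blind runs therefore differ with probability at most
$$K(p^2+2/M+e^{2-G})\le K(p^2+10e^{-G}).$$
This proves the bound on average over $(u,b)$, and hence on some instance. ∎

**Proof of Theorem 4(b).** Modify the algorithm to stop as soon as it deploys a probe policy, and to output that policy. If this never happens, it outputs $\pi^K$. No probe policy has value zero. So, on the event in the statement, the modified algorithm outputs a policy of positive value.

The modified algorithm is anchored and never uses a probe policy as its anchor. It therefore never compares two probes, and the proof of (a) applies without the term $p^2$. ∎

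For Remark 5, Theorem 2(b) shows that Algorithm 1 has $\pi^k\ne\pi^0$ after $\widetilde O(G^4)$ episodes. Monotonicity then forces positive value, which is optimal when $p=1$.

**Proof of Theorem 4(c).** Take $p=1$ and number the probes $i=1,\dots,2M$. Add $(0,-10i,0)$ to the unnormalized feature of probe $i$. Introduce a partner response with unnormalized feature $(0,-10i,0)$, and a policy that outputs it. Replace the factor $6$ by $30M$ in both $\phi$ and $\theta$. Features still have norm at most $1$, and $\|\theta\|\le45MG\le90Ge^G$.

The verifier plays $y_{u,\pm}$ against their partners. The reward differences are the same as before, so $T\le C$.

Apart from $y_{u,\pm}$, any two distinct responses now have rewards at least $G-2$ apart, in a fixed order that does not depend on $(u,b)$. Let the blind annotator follow this order. Call an episode exposed only if it uses $\rho_{u,\pm}$. Only $\pi_b$ has positive value, so the proof of (a) applies without the term $p^2$. ∎

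## Appendix C: Supporting Lemmas

**Lemma 1 (Four-point inequality).** Let $z=(\tau^0,\tau^1)$ and $\tilde z=(\tilde\tau^0,\tilde\tau^1)$ share a prompt, with $j(\tau^i)=j(\tilde\tau^i)$ for $i=0,1$. Then, for every $r$,
$$F_r(z)\le3F_r(\tilde z)+4\ell_r(\tau^0,\tilde\tau^0)+4\ell_r(\tau^1,\tilde\tau^1).$$

*Proof.* If either tie error equals $1$, use $F_r<4$. Otherwise neither is truncated, and the identity
$$g_r(z)-g_r(\tilde z)=g_r(\tau^0,\tilde\tau^0)-g_r(\tau^1,\tilde\tau^1)$$
bounds $|g_r(z)-g_r(\tilde z)|$ by their sum.

Put $u=\Delta_{r^\star}(z)$ and $\tilde u=\Delta_{r^\star}(\tilde z)$. Then $|u-\tilde u|<2$, so Lemma 5(i) gives $\psi'(u+y)\le3\psi'(\tilde u+y)$ for all $y$. Therefore
$$F_r(z)\le\Big|\int_0^{g_r(\tilde z)}\psi'(u+y)\,dy\Big|+\tfrac12|g_r(z)-g_r(\tilde z)|\le3F_r(\tilde z)+\tfrac12|g_r(z)-g_r(\tilde z)|.\qquad∎$$

**Lemma 2 (Transfer through the league).** There are numbers $\chi_t\ge0$ with $\sum_{t\le k}\chi_t\le3kN^2\log K$ for all $k\le K$, such that every $r\in\mathcal G$ satisfies
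$$\mathbb E_{P_t}F_r\le\frac{4N^2}K+\sqrt{\chi_t}\Big(3\sqrt{\mathbb E_{Q_t}F_r^2}+10\sqrt{\mathbb E_{\nu_t}\ell_r^2}\Big).$$

*Proof.* The *cell* of a pair is $(j(\tau^0),j(\tau^1))$. For a prompt $x$ and a cell $\mathsf c=(j_0,j_1)$, write $P=P_t(\mathsf c\mid x)$ and $Q=Q_t(\mathsf c\mid x)$. Call the cell *heavy* if $P\ge1/K$. In that case $Q\ge P/t>0$. All sums over $\mathsf c$ below are over heavy cells. Define
$$\chi_t=\mathbb E_x\sum_{\mathsf c}\frac PQ.$$

**Step 1: The potential.** We have $P/Q=tP_t(\mathsf c\mid x)/\sum_{s\le t}P_s(\mathsf c\mid x)$. Apply Lemma 6 to each prompt and each of the $N^2$ cells. This gives $\sum_{t\le k}\chi_t\le3kN^2\log K$.

**Step 2: The coupling.** Cells that are not heavy contribute at most $4N^2/K$ to $\mathbb E_{P_t}F_r$. Given $x$ and a heavy cell $\mathsf c$, draw $z\sim P_t(\cdot\mid x,\mathsf c)$ and $\tilde z\sim Q_t(\cdot\mid x,\mathsf c)$ independently. Put
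$$\beta=\mathbb E[F_r(\tilde z)\mid x,\mathsf c],\qquad\beta_i=\mathbb E[\ell_r(\tau^i,\tilde\tau^i)\mid x,\mathsf c].$$
By Lemma 1,
$$\mathbb E_{P_t}F_r\le\frac{4N^2}K+\mathbb E_x\sum_{\mathsf c}P\,(3\beta+4\beta_0+4\beta_1).\tag{2}$$

**Step 3: Change of measure.** Jensen's inequality and $P\le1$ give
$$\mathbb E_x\sum_{\mathsf c}PQ\beta^2\le\mathbb E_{Q_t}F_r^2.$$
To treat $\beta_i$, generate a sample $(\tau,\tilde\tau^i)$ of $X_t^i$ by drawing $\tau\sim\hat\pi_t^i$ and $\tilde z\sim Q_t$ independently given $x$. The event that $j(\tau)=j_i$ and $\tilde z\in\mathsf c$ has conditional probability at least $PQ$. Since $P_t(\cdot\mid x)$ is a product law, on this event $(\tau,\tilde\tau^i)$ has the same law as $(\tau^i,\tilde\tau^i)$ in Step 2. Jensen's inequality gives
$$\mathbb E_x\sum_{\mathsf c}PQ\beta_i^2\le\mathbb E_{X_t^i}\ell_r^2.$$
For each $f\in\{\beta,\beta_0,\beta_1\}$, Cauchy–Schwarz gives
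$$\mathbb E_x\sum_{\mathsf c}Pf\le\sqrt{\chi_t}\,\Big(\mathbb E_x\sum_{\mathsf c}PQf^2\Big)^{1/2}.$$
Finally, $X_t^0+X_t^1\le3\nu_t$ implies $\sum_i(\mathbb E_{X_t^i}\ell_r^2)^{1/2}\le(6\,\mathbb E_{\nu_t}\ell_r^2)^{1/2}$. Substitute into (2) and use $4\sqrt6<10$. ∎

**Lemma 3 (Cumulative tie error).** Let each $r_t\in\mathcal R_{t-1}$ be determined before episode $t$. On the event of Proposition 1, and outside a further event of probability $\delta/2$,
$$\sum_{t\le K}\mathbb E_{\nu_t}\ell_{r_t}^2\le1031\,D\zeta\log K.$$

*Proof.* Let $I_a=\{t:\ell_{r_t}(z_t)>a\}$, and fix $a\in[1/K,1)$. Process $I_a$ in increasing order. Put $t$ in the first bucket whose current members $s$ satisfy $\sum_s\ell_{r_t}(z_s)^2\le a^2$, opening a new bucket if none does. Since $\sum_{s<t}\ell_{r_t}(z_s)^2\le256\zeta$, at most $257\zeta/a^2$ buckets are opened.

For every $s\in I_a$, the two trajectories of $z_s$ have equal levels. As $a<1$, no term in the sum that admits $t$ to a bucket is truncated. So $\sum_sg_{r_t}(z_s)^2\le a^2$ over its predecessors in the bucket, while $|g_{r_t}(z_t)|>a$. By the definition of $D$, each bucket has at most $D$ members. Hence $|I_a|\le257D\zeta/a^2$, and
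$$\sum_t\ell_{r_t}(z_t)^2=\int_0^12a|I_a|\,da\le\frac1K+514D\zeta\log K\le515D\zeta\log K.$$

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\exp\sum_{t\le k}\big(\tfrac12\mathbb E_{\nu_t}\ell_{r_t}^2-\ell_{r_t}(z_t)^2\big)$$
is a supermartingale. With probability at least $1-\delta/2$, it follows that
$$\sum_t\mathbb E_{\nu_t}\ell_{r_t}^2\le2\sum_t\ell_{r_t}(z_t)^2+2\log(2/\delta).$$
The last term is at most $\zeta$. ∎

**Lemma 4 (The min-max update).** For every $\pi\in\Pi_0$, some $r\in\mathcal R_k$ satisfies $J(\pi^k,r)\ge J(\pi,r)$. If $r^\star\in\mathcal R_k$, then $J(\pi^k,r^\star)\ge J(\pi^{k-1},r^\star)$.

*Proof.* Let $V(\pi)=\min_{r\in\mathcal R_k}(J(\pi,r)-J(\pi^{k-1},r))$, and let $r$ attain $V(\pi)$. Then
$$J(\pi^k,r)-J(\pi^{k-1},r)\ge V(\pi^k)\ge V(\pi)=J(\pi,r)-J(\pi^{k-1},r).$$
The second statement follows from $V(\pi^k)\ge V(\pi^{k-1})=0$. ∎

## Appendix D: Technical Lemmas

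**Lemma 5 (Properties of $\psi$).**

(i) The function $\psi$ is odd, $|\psi|<2$, and $\psi'(u)=\sqrt{\sigma'(u)}=1/(2\cosh(u/2))$. Hence $\frac12e^{-|u|/2}\le\psi'(u)\le\frac12$ and $\psi'(2)>\frac14$, and $\log\psi'$ is $\frac12$-Lipschitz.

(ii) $|\sigma(u)-\sigma(v)|\le\frac12|\psi(u)-\psi(v)|$.

(iii) $\sqrt{\sigma(u)\sigma(v)}+\sqrt{\sigma(-u)\sigma(-v)}\le\exp\big(-(\psi(u)-\psi(v))^2/8\big)$.

(iv) For $u,v\in[-R,R]$, we have $e^{-|u|/2}|u-v|\le7R\,|\psi(u)-\psi(v)|$.

*Proof.* Part (i) follows by differentiation, and (ii) from $\sigma=(1+\sin\psi)/2$.

For (iii), note that $\sqrt{2\sigma(\pm u)}=\cos(\psi(u)/2)\pm\sin(\psi(u)/2)$. The left side therefore equals $\cos y$ with $y=(\psi(u)-\psi(v))/2$. This angle is smaller than a right angle in absolute value, so $\cos y\le e^{-y^2/2}$.

For (iv), part (i) gives
$$|\psi(u)-\psi(v)|\ge\psi'(|u|+1)\min\{1,|u-v|\}\ge\tfrac12e^{-(|u|+1)/2}\,\frac{|u-v|}{2R},$$
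and $4e^{1/2}<7$. ∎

**Lemma 6 (Scalar potential).** Let $p_1,\dots,p_K\in[0,1]$ and $S_t=\sum_{s\le t}p_s$, with $K\ge3$. Then
$$\sum_{t:\,p_t\ge1/K}\frac{p_t}{S_t}\le3\log K.$$

*Proof.* The first term is at most $1$, and from that index on $S_t\ge1/K$. Each later term is at most $\log(S_t/S_{t-1})$. Since $S_K\le K$, the total is at most $1+2\log K\le3\log K$. ∎
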